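\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bH}{\boldsymbol{\mathcal{H}}}
\newcommand{\IF}{\mathcal{I}_{\mathrm F}}
\newcommand{\IB}{\mathcal{I}_{\mathrm B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}

\title{Projective Splitting with Forward Steps Converges Root-Exponentially
to Regular Solutions without Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projective splitting can process a continuous monotone operator in finite
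dimensions by forward steps, but this guarantee comes with no rate. We give a
parameter-free forward procedure, storing a fixed number of vectors, for
possibly discontinuous maximal monotone operators that have full domain and are
bounded on bounded sets. Suppose the solution is regular, meaning that an error
bound and a pointwise nondegeneracy condition hold. The resulting synchronous
method then reaches distance $\epsilon$ with $O(\log^2(1/\epsilon))$ evaluations
of each operator, with constants that do not involve the dimension. In finite
dimensions, if each forward operator is semialgebraic or absolutely continuous,
the solution is regular for almost all right-hand sides and shifts that make the
problem solvable, and the continuous operators need only $O(\log(1/\epsilon))$
evaluations. The square cannot be removed in general: in $\ell^2$, every
deterministic method needs $\Omega(\log^2(1/\epsilon))$ evaluations on some
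strongly convex problem with a regular solution.
\end{abstract}

\section{Introduction}

Let $\calH_0,\ldots,\calH_n$ be real Hilbert spaces. This paper concerns the
inclusion
\begin{equation}\label{prob}
0\in\sum_{i=1}^n G_i^*T_i(G_iz),\qquad z\in\calH_0,
\end{equation}
in which each $G_i:\calH_0\to\calH_i$ is bounded and linear and each $T_i$ is
maximal monotone on $\calH_i$. For the indices in a subset $\IF$, the only
available operation is a \emph{forward evaluation}: given $x$, obtain some
element of $T_i(x)$. The main example is the optimality condition of the convex
program
\begin{equation}\label{opt}
\min_{z\in\calH_0}\ \sum_{i=1}^n f_i(G_iz),
\end{equation}
for which a forward evaluation supplies one subgradient.

Projective splitting solves \eqref{prob} by projecting onto half-spaces built
from separate calculations on the $T_i$. It was introduced by Eckstein and
Svaiter \cite{ES08,ES09} and developed further in \cite{ACS,CE}. Johnstone and
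Eckstein replaced its proximal steps by forward steps for Lipschitz operators
\cite{JEfwd} and obtained rates in that setting \cite{JErates}. In \cite{JEcont}
they showed that, with a backtracking linesearch, continuity and full domain
suffice for convergence when the forward operators act on finite-dimensional
spaces. Linesearches beyond the Lipschitz case are also available for other
splitting methods \cite{Tseng,MR,ABGR}, and \cite{Zhang} gives rates under
H\"older continuity.

The question left by \cite{JEcont} is how much speed is lost with the Lipschitz
assumption. In the worst case a great deal is lost. For bounded strongly
monotone operators, the error that can be guaranteed after $N$ evaluations,
independently of the dimension, is only of order $N^{-1/2}$ \cite{NY,Nesterov}.
We show that at a nondegenerate solution the loss is a single logarithmic factor
in the number of evaluations, even if continuity is given up too, and that this
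factor is unavoidable. There are three main results.
\begin{enumerate}
\item We construct a projective splitting method for forward operators that have
full domain and are bounded on bounded sets. At a \emph{regular} solution
(Assumption~\ref{assReg}) its iterates converge linearly, and its error after
$N$ evaluations is $O(e^{-c\sqrt N})$ for some $c>0$. The constants do not
involve the dimensions, which may be infinite (Theorem~\ref{thmRate}).
\item In finite dimensions, suppose that each forward operator is
\emph{Cantor-free}. This class contains the locally Lipschitz operators, the
absolutely continuous ones, and all semialgebraic ones, continuous or not. Then
the solution is regular for almost all right-hand sides and shifts that make the
problem solvable, whatever the other operators are (Theorem~\ref{thmGeneric}).
\item In $\ell^2$, every deterministic method has error at least
$4^{-1-\sqrt{2N}}$ on some problem with a regular solution. This holds already
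for one strongly convex function whose values are also available
(Theorem~\ref{thmLower}).
\end{enumerate}
The second result covers \eqref{opt} when the forward terms are absolute
deviations, hinge losses, group or nuclear norms, or largest eigenvalues. It also
covers the saddle operators of finite semialgebraic convex-concave functions.

The closest earlier result is due to Davis and Jiang \cite{DJ}. Their method
minimizes a possibly nonconvex function locally with $O(\log^3(1/\epsilon))$
evaluations of the function and its subgradients. It assumes quadratic growth, a
smooth active manifold, and further regularity along that manifold, all of which
are generic for semialgebraic functions. For convex functions our bound is
smaller by a logarithm and needs no manifold. Our method uses no function values,
so it applies to inclusions, for which we know of no earlier bound of this kind.
We also know of no earlier lower bound that excludes linear convergence under
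such conditions.

Other fast methods for nonsmooth problems use more structure or more storage.
Subgradient steps converge linearly to sharp minima \cite{Goffin}. Bundle and
multipoint methods exploit partial or piecewise smoothness by retaining many
subgradients \cite{MS,HL,LZ}. Cutting-plane methods solve monotone problems at a
linear rate that deteriorates with the dimension \cite{NOR}. Convergence alone,
without continuity, was obtained by the bundle methods of \cite{BSSb}.

Several of our ingredients are known. The outer iteration is an inexact
projective splitting method in the spirit of \cite{SS,Machado,AGM}, based on the
enlargements and transportation formula of \cite{BIS,BSSa}. The subspaces in our
regularity condition come from $\mathcal{VU}$-theory \cite{LOS}. The genericity
argument follows ideas of \cite{Mignot,Rock,DIL}, and the lower bound uses the
chain and rotation technique of \cite{NY,Nesterov,CDHS}. The main new ingredient
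is the inner iteration, which takes very short forward steps and pushes the
iterate \emph{away} from an anchor. Its action across a discontinuity resembles
that of the beta-encoders of \cite{DDGV}.

Our method is synchronous, unlike that of \cite{JEcont}, and we have not tried to
make its constants small. For continuous operators that are not Cantor-free we
prove convergence but make no generic claim about the rate.

Section~\ref{secPrelim} fixes notation and defines regularity, and
Section~\ref{secAlg} states the algorithm and assumptions.
Sections~\ref{secWeak} and~\ref{secRate} establish convergence and its rate.
Section~\ref{secGeneric} treats generic data, and Section~\ref{secLower} gives
the lower bound.

\section{Preliminaries and Notation}\label{secPrelim}

Following \cite{JEcont}, we take $\calH_n=\calH_0$ and $G_n=I$, which can always
be arranged by appending a zero operator. Let
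$\bH=\calH_0\times\cdots\times\calH_{n-1}$ carry the usual product norm. For
$p=(z,w_1,\ldots,w_{n-1})\in\bH$ put $w_n=-\sum_{i<n}G_i^*w_i$, so that
\begin{equation}\label{orth}
\sum_{i=1}^nG_i^*w_i=0,\qquad \sum_{i=1}^n\ip{G_iz}{w_i}=0.
\end{equation}
We write $\Gamma=(\sum_{i=1}^n\|G_i\|^2)^{1/2}\ge1$.

Let $T$ be maximal monotone on a Hilbert space $\calH$. The map
$\prox_T=(I+T)^{-1}$ is everywhere defined and firmly nonexpansive \cite{BC}. The
\emph{proximal pair} of $t\in\calH$ is
$(x^\circ,y^\circ)=(\prox_Tt,\,t-\prox_Tt)\in\gra T$. A triple
$(x,y,e)\in\calH\times\calH\times\mathbb R$ is \emph{valid} for $T$ if
\[
\ip{x-u}{y-w}\ge -e\qquad\text{for all }(u,w)\in\gra T,
\]
that is, if $y$ lies in the $e$-enlargement of $T$ at $x$. We measure its error
as a proximal pair of $t$ by the computable quantity
\[
g_t(x,y,e)=e+\tfrac12\|x+y-t\|^2 .
\]
The next lemma is standard.

\begin{lemma}\label{lemTriple}
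\begin{enumerate}
\item Given finitely many $(x_j,y_j)\in\gra T$ and weights $\lambda_j>0$ with sum
$\Lambda$, the following triple is valid:
\begin{equation}\label{mean}
\bar x=\frac1\Lambda\sum_j\lambda_jx_j,\qquad
\bar y=\frac1\Lambda\sum_j\lambda_jy_j,\qquad
\bar e=\frac1\Lambda\sum_j\lambda_j\ip{x_j}{y_j}-\ip{\bar x}{\bar y}.
\end{equation}
\item If $(x,y,e)$ is valid and $(x^\circ,y^\circ)$ is the proximal pair of $t$,
then
\[
\|x-x^\circ\|^2+\|y-y^\circ\|^2\le2g_t(x,y,e).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $(u,w)\in\gra T$ we have
$\ip{\bar x-u}{\bar y-w}+\bar e=\Lambda^{-1}\sum_j\lambda_j\ip{x_j-u}{y_j-w}\ge0$.
For the second claim, expand $\|x+y-t\|^2=\|(x-x^\circ)+(y-y^\circ)\|^2$ and use
$\ip{x-x^\circ}{y-y^\circ}\ge-e$.
\end{proof}

Whenever a closed subspace $V$ is under discussion, $P$ and $Q$ denote the
orthogonal projections onto $V$ and $V^\perp$.

\begin{definition}\label{defReg}
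Let $L\ge1$. A pair $(u,w)\in\gra T$ is \emph{$L$-regular} if there is a closed
subspace $V$ such that
\begin{enumerate}
\item[(R1)] $w+v\in T(u)$ for all $v\in V$ with $\|v\|\le1/L$;
\item[(R2)] $\|Q(y-w)\|^2\le L^2\big(\|P(x-u)\|+\|x-u\|^2\big)$ whenever
$y\in T(x)$ and $\|x-u\|\le1/L$.
\end{enumerate}
\end{definition}

Taking $x=u$ shows that $V$ must be the span of $T(u)-w$. Thus (R1) places $w$ in
the relative interior of the jump of $T$ at $u$, and (R2) limits the variation of
$T$ in the directions in which it does not jump. If $T(u)$ is a singleton,
regularity just says that $\|y-w\|\le L\|x-u\|$ near $u$. Testing a valid triple
$(x,y,e)$ against the pairs $(u,w+v)$ of (R1), and maximizing over $v$, gives
\begin{equation}\label{sharp}
\|P(x-u)\|\le L\big(\ip{x-u}{y-w}+e\big).
\end{equation}

For subdifferentials there is a simple sufficient condition.

\begin{lemma}\label{lemConvex}
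Let $f:\calH\to\mathbb R$ be convex and continuous, let $w\in\partial f(u)$, and
let $f-\ip w\cdot$ be $M$-Lipschitz on the ball of radius $3$ about $u$. Suppose
that, for a closed subspace $V$ and constants $\mu,\ell>0$, we have
$w+v\in\partial f(u)$ for all $v\in V$ with $\|v\|\le\mu$, and
\[
f(u+d)\le f(u)+\ip wd+\ell\|d\|^2\qquad\text{for all }d\in V^\perp,\ \|d\|\le3.
\]
Then $(u,w)$ is $L$-regular for $\partial f$ with $L=\max\{1,1/\mu,4\ell+M\}$.
\end{lemma}
\begin{proof}
We may assume $u=w=0$ and $f(0)=0$, so that $f\ge0$. Let $\|x\|\le1$ and
$y\in\partial f(x)$ with $Qy\ne0$. Take $\tau$ with
$(\|Px\|+\|x\|^2)^{1/2}<\tau\le2$ and put $d=\tau Qy/\|Qy\|$. Then
\[
\tau\|Qy\|\le f(x+d)-f(x)\le f(Qx+d)+M\|Px\|\le(4\ell+M)\tau^2 .
\]
Dividing by $\tau$ and letting $\tau$ decrease to its lower limit gives (R2).
\end{proof}

For example, the lemma applies to a finite convex function on $\mathbb R^d$ that
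is $C^2$-partly smooth at $u$ \cite{Lewis}, provided $w$ is in the relative
interior of $\partial f(u)$. In that case $V^\perp$ is the tangent space of the
active manifold, and $u+d$ is within $O(\|d\|^2)$ of the manifold for
$d\in V^\perp$.

\section{Algorithm, Principal Assumptions, and Preliminary Analysis}\label{secAlg}

The method seeks a point of the Kuhn--Tucker set
\[
\calS=\{p\in\bH: w_i\in T_i(G_iz),\ i=1,\ldots,n\},
\]
whose $z$-components are the solutions of \eqref{prob}. The product of the $T_i$
is maximal monotone, so $p\in\calS$ if and only if
\begin{equation}\label{Schar}
\sum_{i=1}^n\ip{G_iz-u_i}{w_i-v_i}\ge0
\qquad\text{for all choices of }(u_i,v_i)\in\gra T_i.
\end{equation}
By \eqref{orth} each of these inequalities is affine in $p$. Hence $\calS$ is
closed and convex. The continuous function
\[
r(p)=\Big(\sum_{i=1}^n\|G_iz-\prox_{T_i}(G_iz+w_i)\|^2\Big)^{1/2}
\]
vanishes exactly on $\calS$.

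At iteration $k$, valid triples $(x_i^k,y_i^k,e_i^k)$ define the separator
\[
\varphi_k(p)=\sum_{i=1}^n\big(\ip{G_iz-x_i^k}{y_i^k-w_i}-e_i^k\big).
\]
It is nonpositive on $\calS$. By \eqref{orth} it is affine, with
\[
\nabla\varphi_k=\Big(\sum_{i=1}^nG_i^*y_i^k,\ x_1^k-G_1x_n^k,\ \ldots,\
x_{n-1}^k-G_{n-1}x_n^k\Big).
\]
Let $\IB=\{1,\ldots,n\}\setminus\IF$.

\begin{algo}[Outer iteration]\label{algOuter}
Choose $p^1\in\bH$, and set $\delta_1=1$ and $x_i^0=G_iz^1$. For $k=1,2,\ldots$:
\begin{enumerate}
\item For each $i$, let $t_i^k=G_iz^k+w_i^k$. If $i\in\IB$, let $(x_i^k,y_i^k)$
be the proximal pair of $t_i^k$ and let $e_i^k=0$. If $i\in\IF$, let
$(x_i^k,y_i^k,e_i^k)$ be the output of Algorithm~\ref{algInner} with input
$(T_i,t_i^k,x_i^{k-1},\delta_k)$.
\item Compute
$\rho_k=\big(\sum_{i=1}^n(\|G_iz^k-x_i^k\|^2+\|y_i^k-w_i^k\|^2)\big)^{1/2}$.
\item If $\rho_k\ge2\sqrt n\,\delta_k$, make a \emph{projection step}:
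\[
p^{k+1}=p^k-\frac{\varphi_k(p^k)}{\|\nabla\varphi_k\|^2}\nabla\varphi_k,
\qquad\delta_{k+1}=\delta_k .
\]
Otherwise make a \emph{halving step}: $p^{k+1}=p^k$ and
$\delta_{k+1}=\delta_k/2$.
\end{enumerate}
\end{algo}

\begin{algo}[Forward procedure]\label{algInner}
The input is $(T,t,\hat x,\delta)$ with $0<\delta\le1$. For
$K\in\{4,4^2,4^3,\ldots\}$ and $\omega\in\{1,\delta^2\}$, the \emph{trial}
$(K,\omega)$ is the following computation.
\begin{enumerate}
\item Set $\alpha=\omega/K$, $\beta=1+K^{-2}$ and $c=\hat x$. Let $m$ be the
least positive integer with $\omega(\beta+\beta^2+\cdots+\beta^m)\ge1$.
\item Perform $K^{3/2}$ \emph{cycles}. A cycle starts from $x_0=c$. For
$j=0,\ldots,m-1$ it evaluates $y_j\in T(x_j)$ and sets
\begin{equation}\label{step}
s_j=x_j+y_j-t,\qquad x_{j+1}=c+\beta\,(x_j-\alpha s_j-c).
\end{equation}
It gives $(x_j,y_j)$ the weight $\lambda_j=\alpha\beta^{m-j}$, and ends by
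replacing the \emph{anchor} $c$ with $x_m$.
\item Form the triple \eqref{mean} from the weighted pairs of all the cycles. The
trial \emph{succeeds} if $g_t(\bar x,\bar y,\bar e)\le\delta^2$.
\end{enumerate}
Run the trials in nondecreasing order of their cost, which is $K^{3/2}m$
evaluations, and return the triple of the first one that succeeds.
\end{algo}

The sums in \eqref{mean} are accumulated as the trial runs, so only a fixed
number of vectors is stored. The search over $K$ takes the place of backtracking.

Trials with $\omega=1$ have $m=1$ and consist of ordinary forward steps. Trials
with $\omega=\delta^2$ are designed for discontinuities. Their steps have length
$O(\delta^2)$, but the factor $\beta>1$ amplifies the displacement from the anchor
geometrically. In the directions of $V$, the jump of $T$ keeps pushing the iterate
back and cancels this amplification. In the directions of $V^\perp$, about
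$K^2\log(1/\delta)$ short steps add up to one step with stepsize of order $1/K$.
The procedure never needs to identify $V$.

Convergence will require only the first of the following two assumptions.

\begin{assumption}\label{assBasic}
Each $T_i$ is maximal monotone, each $G_i$ is bounded and linear, and
$\calS\ne\emptyset$. For $i\in\IF$, we have $\dom T_i=\calH_i$ and $T_i$ maps
bounded sets to bounded sets.
\end{assumption}

If $\calH_i$ is finite-dimensional, the boundedness requirement follows from
$\dom T_i=\calH_i$ \cite{BC}. A forward evaluation may return any element of
$T_i(x)$.

\begin{assumption}[Regular solution]\label{assReg}
There are $p^*=(z^*,w_1^*,\ldots,w_{n-1}^*)\in\calS$ and constants $\kappa,L\ge1$
such that, with $D=\|p^1-p^*\|$:
\begin{enumerate}
\item $\|p-p^*\|\le\kappa\,r(p)$ whenever $\|p-p^*\|\le D$;
\item for each $i\in\IF$, the pair $(G_iz^*,w_i^*)$ is $L$-regular for $T_i$.
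\end{enumerate}
\end{assumption}

\begin{lemma}\label{lemOuter}
Suppose Assumption~\ref{assBasic} holds and step 1 of iteration $k$ terminates.
Then $r(p^k)\le\rho_k+\sqrt n\,\delta_k$. If the iteration makes a projection
step, then $\nabla\varphi_k\ne0$ and, for all $p^*\in\calS$,
\begin{equation}\label{fejer}
\|p^{k+1}-p^*\|^2\le\|p^k-p^*\|^2-\frac{\rho_k^2}{16\Gamma^2}
\le\|p^k-p^*\|^2-\frac{n\delta_k^2}{4\Gamma^2}.
\end{equation}
\end{lemma}
\begin{proof}
Every triple is valid and has error at most $\delta_k^2$. The proximal pairs of
the $t_i^k$ satisfy $G_iz^k-x_i^\circ=y_i^\circ-w_i^k$. Hence
Lemma~\ref{lemTriple} and the triangle inequality give
$\sqrt2\,r(p^k)\le\rho_k+\sqrt{2n}\,\delta_k$, which implies the first claim.

Put $a_i=G_iz^k-x_i^k$ and $b_i=y_i^k-w_i^k$. Then $a_i-b_i=t_i^k-x_i^k-y_i^k$,
so at a projection step
\[
\varphi_k(p^k)=\tfrac12\rho_k^2-\sum_{i=1}^ng_{t_i^k}(x_i^k,y_i^k,e_i^k)
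\ge\tfrac12\rho_k^2-n\delta_k^2\ge\tfrac14\rho_k^2>0 .
\]
Since $\varphi_k\le0$ on $\calS$, its gradient is nonzero. By \eqref{orth},
$\nabla\varphi_k=(\sum_iG_i^*b_i,\,(G_ia_n-a_i)_{i<n})$, so
$\|\nabla\varphi_k\|\le\Gamma\rho_k$ by the Cauchy--Schwarz inequality. Thus
$p^{k+1}$ is the projection of $p^k$ onto a half-space containing $\calS$, and
$\|p^{k+1}-p^k\|\ge\rho_k/(4\Gamma)$. This proves \eqref{fejer}.
\end{proof}

\begin{lemma}\label{lemCost}
In every trial, the weight $h=\sum_{j<m}\lambda_j$ of a cycle lies in
$[1/K,3/K]$. If the trial $(K,\omega)$ is certain to succeed, then
Algorithm~\ref{algInner} makes at most $3K^{3/2}\big(1+2K^2\ln(1/\omega)\big)$
evaluations.
\end{lemma}
\begin{proof}
The choice of $m$ gives
\[
1\le Kh=\beta\big(\omega+\omega(\beta+\cdots+\beta^{m-1})\big)\le2\beta\le3 .
\]
It also gives $\omega\beta^{m-1}\le1$, whence $m\le1+2K^2\ln(1/\omega)$. For
fixed $\omega$, the integer $m$ is nondecreasing in $K$, so consecutive costs grow
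by a factor of at least $8$. There are at most two values of $\omega$. Hence all
the trials that are no more expensive than a given one together cost at most
$16/7$ times as much as it does.
\end{proof}

\section{Weak Convergence to a Solution}\label{secWeak}

The next lemma contains the main estimate. Its threshold for $K$ does not involve
$\delta$.

\begin{lemma}\label{lemTrial}
Let $(T,t,\hat x,\delta)$ be an input to Algorithm~\ref{algInner}, where $T$ is
maximal monotone with full domain, and let $x^\circ=\prox_Tt$. Let $V$ be a closed
subspace, $u\in\calH$ and $A,R\ge1$. Suppose that
\[
\|\hat x-x^\circ\|\le R\delta,\qquad\|P(\hat x-u)\|\le A\delta^2 .
\]
Suppose also that, whenever $\|x-x^\circ\|\le3R\delta$ and $s\in x+T(x)-t$,
\begin{align}
\|s\|&\le A,\label{ha}\\
\|Qs\|^2&\le A^2\big(\|P(x-u)\|+\delta^2\big),\label{hb}\\
\ip{P(x-u)}{s}&\ge A^{-1}\|P(x-u)\|-A\delta^2.\label{hc}
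\end{align}
If $\sqrt K\ge\max\{165A^4,14R^2\}$, then the trial $(K,\delta^2)$ succeeds. If in
addition $V=\{0\}$, so does the trial $(K,1)$.
\end{lemma}
\begin{proof}
The value $\alpha=\delta^2/K$ is used below only to bound components in $V$. These
vanish when $V=\{0\}$, so one argument proves both claims.

\emph{Step 1: a cycle stays in a thin band.} Consider a cycle whose anchor
satisfies
\begin{equation}\label{anchor}
\|c-x^\circ\|\le2R\delta,\qquad\|P(c-u)\|\le4A^2\delta^2,
\end{equation}
as the first anchor does. Write $d_j=x_j-c$ and $v_j=P(x_j-u)$. By \eqref{step},
\begin{equation}\label{drec}
d_{j+1}=\beta(d_j-\alpha s_j),\qquad
d_j=-\sum_{l<j}\alpha\beta^{j-l}s_l,\qquad
d_m=-\sum_{l<m}\lambda_ls_l .
\end{equation}
We prove by induction that
\begin{equation}\label{band}
\|v_j\|\le4A^2\delta^2\quad\text{and}\quad\|d_j\|\le\delta
\qquad(j=0,\ldots,m).
\end{equation}
This is clear for $j=0$. Suppose it holds up to some $j<m$. Then
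\eqref{ha}--\eqref{hc} apply at $x_0,\ldots,x_j$. In particular,
\begin{equation}\label{Qbound}
\|Qs_l\|\le\sqrt5A^2\delta\quad(l\le j),\qquad
\|Qd_{j+1}\|\le\sqrt5A^2h\delta,
\end{equation}
where the second bound follows from \eqref{drec} and
$\alpha\beta^{j+1-l}\le\lambda_l$. Next,
\[
v_{j+1}=(v_j-\alpha Ps_j)+(\beta-1)(v_j-\alpha Ps_j-v_0),
\]
and the last term has norm at most $9A^2\delta^2/K^2$. If
$\|v_j\|\le2A^2\delta^2$, it follows that
\[
\|v_{j+1}\|\le(2A^2+A/K+9A^2/K^2)\delta^2\le4A^2\delta^2 .
\]
Otherwise \eqref{hc} gives $\ip{v_j}{s_j}\ge\|v_j\|/(2A)$. Using
$\sqrt{a^2+b}\le a+b/(2a)$, we get
\[
\|v_j-\alpha Ps_j\|\le\|v_j\|-\frac{\alpha}{2A}+\frac{\alpha^2A^2}{2\|v_j\|}
\le\|v_j\|-\frac{\delta^2}{2AK}+\frac{\delta^2}{4K^2}.
\]
Since $K\ge20A^3$, this yields $\|v_{j+1}\|\le\|v_j\|$. The first part of
\eqref{band} therefore holds for $j+1$ in both cases.

Consequently $\|Pd_{j+1}\|\le8A^2\delta^2$. We also have $\|Pd_{j+1}\|\le hA$ by
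\eqref{ha} and \eqref{drec}. Multiplying these two bounds, and using
\eqref{Qbound} and $h\le3/K$, gives
\[
\|d_{j+1}\|^2\le\Big(\frac{24A^3}{K}+\frac{45A^4}{K^2}\Big)\delta^2\le\delta^2 .
\]
This completes the induction.

\emph{Step 2: a cycle acts like one accurate step.} For any $\zeta\in\calH$, the
last identity in \eqref{drec} gives
\begin{equation}\label{energy}
\sum_{j<m}\lambda_j\ip{s_j}{x_j-\zeta}
=\tfrac12\|c-\zeta\|^2-\tfrac12\|x_m-\zeta\|^2+E,
\end{equation}
where $E=\frac12\|d_m\|^2+\sum_{j<m}\lambda_j\ip{s_j}{d_j}$. Write $E=E_P+E_Q$,
where $E_P$ and $E_Q$ are obtained by applying $P$ and $Q$, respectively, to every
vector in $E$. By \eqref{Qbound},
\[
E_Q\le\tfrac32\cdot5A^4h^2\delta^2\le\tfrac{135}2A^4\delta^2/K^2 .
\]
For $E_P$, the first identity in \eqref{drec} gives
\[
2\lambda_j\ip{Ps_j}{Pd_j}=\beta^{m-j}\|Pd_j\|^2-\beta^{m-j-2}\|Pd_{j+1}\|^2
+\alpha\lambda_j\|Ps_j\|^2 .
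\]
We sum over $j$ and use $d_0=0$ and $\sum_{j=1}^m\beta^{m-j-1}\le h/\alpha$:
\begin{align*}
E_P&=\frac{\beta-1}2\sum_{j=1}^m\beta^{m-j-1}\|Pd_j\|^2
+\frac\alpha2\sum_{j<m}\lambda_j\|Ps_j\|^2\\
&\le\frac{h}{2\alpha K^2}\,64A^4\delta^4+\frac{\alpha hA^2}2
\le\tfrac{195}2A^4\delta^2/K^2 .
\end{align*}
Hence $E\le165A^4\delta^2/K^2\le\delta^2K^{-3/2}$.

\emph{Step 3: every anchor satisfies \eqref{anchor}.} The operator
$x\mapsto x+T(x)-t$ is monotone and has the zero $x^\circ$. Thus the left side of
\eqref{energy} is nonnegative for $\zeta=x^\circ$, and
\[
\|x_m-x^\circ\|^2\le\|c-x^\circ\|^2+2\delta^2K^{-3/2}.
\]
By induction over the $K^{3/2}$ cycles, every anchor, including the final one
$c_{\rm end}$, satisfies $\|c-x^\circ\|^2\le(R^2+2)\delta^2\le4R^2\delta^2$. The
second part of \eqref{anchor} is passed from one cycle to the next by
\eqref{band}.

\emph{Step 4: the trial succeeds.} Sums now run over all cycles, and the total
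weight is $\Lambda=K^{3/2}h\ge\sqrt K$. By \eqref{drec},
$\Lambda(\bar x+\bar y-t)=\hat x-c_{\rm end}$, which has norm at most $3R\delta$.
Every evaluation point lies within $3R\delta$ of $x^\circ$, so
$\|\hat x-\bar x\|\le4R\delta$. Summing \eqref{energy} with $\zeta=\bar x$ gives
\[
\Lambda\bar e+\sum\lambda_j\|x_j-\bar x\|^2
=\sum\lambda_j\ip{s_j}{x_j-\bar x}
\le\tfrac12\|\hat x-\bar x\|^2+\delta^2\le9R^2\delta^2 .
\]
Therefore
$g_t(\bar x,\bar y,\bar e)\le9R^2\delta^2/\Lambda+9R^2\delta^2/(2\Lambda^2)
\le14R^2\delta^2/\sqrt K\le\delta^2$.
\end{proof}

\begin{theorem}\label{thmWeak}
Suppose Assumption~\ref{assBasic} holds. Then every call to
Algorithm~\ref{algInner} terminates, and $p^k$ converges weakly to a point
$\bar p\in\calS$. Moreover $x_i^k\rightharpoonup G_i\bar z$ and
$y_i^k\rightharpoonup\bar w_i$ for $i=1,\ldots,n$.
\end{theorem}
\begin{proof}
For a given call, take $V=\{0\}$ and $R=\max\{1,\|\hat x-x^\circ\|/\delta\}$.
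Since $T_i$ is bounded on bounded sets, there is an $A\ge1$ with
$\|s\|\le A\delta$ throughout the ball in Lemma~\ref{lemTrial}. All hypotheses of
that lemma then hold, so the call terminates.

By \eqref{fejer}, only finitely many projection steps occur with any one value of
$\delta_k$, and therefore $\delta_k\to0$. The same inequality shows that
$\rho_k^2$ is summable over the projection steps. At halving steps
$\rho_k<2\sqrt n\,\delta_k$. Hence $\rho_k\to0$, and $r(p^k)\to0$ by
Lemma~\ref{lemOuter}.

The sequence $\{p^k\}$ is Fej\'er monotone with respect to $\calS$, so it is
bounded. Fix $(u_i,v_i)\in\gra T_i$ for each $i$. The pairs $(G_iz^k,w_i^k)$ are
within $\sqrt2\,r(p^k)$ of $\gra T_i$. By monotonicity, the left side of
\eqref{Schar} evaluated at $p^k$ therefore has nonnegative lower limit. It is a
continuous affine function of $p$, so it is nonnegative at every weak cluster
point. All weak cluster points thus lie in $\calS$, and a Fej\'er monotone
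sequence with this property converges weakly \cite[Theorem~5.5]{BC}. The last
assertion follows from $\rho_k\to0$.
\end{proof}

\section{Rate of Convergence to a Regular Solution}\label{secRate}

Under Assumptions~\ref{assBasic} and~\ref{assReg}, let $M(R)\ge1$ be an upper
bound on $\|y-w_i^*\|$ over all $i\in\IF$ and $y\in T_i(x)$ with
$\|x-G_iz^*\|\le R$.

\begin{theorem}\label{thmRate}
Suppose Assumptions~\ref{assBasic} and~\ref{assReg} hold. There is a constant
$C$, depending only on $n$, $\Gamma$, $\kappa$, $L$, $D$ and the function $M$,
with the following property. For every $\epsilon\in(0,1/2]$ there is an index
$k_\epsilon\le C\ln(1/\epsilon)$ such that
\[
\|p^k-p^*\|\le\epsilon\qquad\text{for all }k\ge k_\epsilon,
\]
and each $T_i$ with $i\in\IF$ is evaluated at most $C\ln^2(1/\epsilon)$ times
before iteration $k_\epsilon$. If $T_i(G_iz^*)$ is a singleton, this count is at
most $C\ln(1/\epsilon)$.
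\end{theorem}
\begin{proof}
All constants in this proof depend only on the listed quantities.

\emph{Step 1: the outer iteration.} At a halving step, Lemma~\ref{lemOuter} gives
$r(p^k)\le3\sqrt n\,\delta_k$. The error bound then gives
$\|p^{k+1}-p^*\|\le6\kappa\sqrt n\,\delta_{k+1}$. Projection steps leave
$\delta_k$ unchanged and do not increase the distance to $p^*$. Hence
\begin{equation}\label{track}
\|p^k-p^*\|\le C_1\delta_k\quad\text{for all }k,\qquad
C_1=\max\{D,6\kappa\sqrt n\}.
\end{equation}
By \eqref{fejer} and \eqref{track}, each value of $\delta_k$ is used for at most
$C_2=1+4\Gamma^2C_1^2/n$ iterations.

It remains to verify the hypotheses of Lemma~\ref{lemTrial} with constants $A$ and
$R$ that are independent of $k$. Fix $i\in\IF$ and $k$. Write $u=G_iz^*$,
$w=w_i^*$, $t=t_i^k$, $\delta=\delta_k$ and $\hat x=x_i^{k-1}$, and let $V$ be the
subspace in Definition~\ref{defReg}.

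\emph{Step 2: the starting point.} Put $C_3=2\Gamma C_1$ and $R=3C_3+3$. By
\eqref{track}, $\|t-u-w\|\le C_3\delta$. Lemma~\ref{lemTriple}, applied to the
triple $(u,w,0)$, shows that the proximal pair of $t$ is within $C_3\delta$ of
$(u,w)$.

Let $k\ge2$. The same reasoning at iteration $k-1$, together with
Lemma~\ref{lemTriple} and $\delta_{k-1}\le2\delta$, gives
\[
\|(\hat x-u,\,y_i^{k-1}-w)\|\le(C_3+\sqrt2)\delta_{k-1}\le(2C_3+3)\delta,
\qquad e_i^{k-1}\le4\delta^2 .
\]
Applying \eqref{sharp} to the triple from iteration $k-1$, we conclude that
\[
\|\hat x-x^\circ\|\le R\delta,\qquad\|P(\hat x-u)\|\le L(R^2+4)\delta^2 .
\]
These two bounds also hold for $k=1$, where $\delta=1$ and $\|\hat x-u\|\le C_3$.

\emph{Step 3: the operator.} Let $\|x-x^\circ\|\le3R\delta$, $y\in T_i(x)$ and
$s=x+y-t$. Put $\nu=\|P(x-u)\|$ and $M=M(4R)$. Then $\|x-u\|\le4R\delta$, and
$s=(y-w)+\xi$ with $\|\xi\|\le5R\delta$. Thus $\|s\|\le M+5R$.

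Let $L'=LM$. If $\|x-u\|>1/L$, then $\|y-w\|\le L'\|x-u\|$. Otherwise (R2)
applies. In either case
\[
\|Q(y-w)\|\le L'(\sqrt\nu+4R\delta),\qquad
\|Qs\|\le L'\sqrt\nu+(4L'+5)R\delta .
\]
Finally, \eqref{sharp} gives $\ip{x-u}{y-w}\ge\nu/L$, and so
\begin{align*}
\ip{P(x-u)}{s}&=\ip{x-u}{y-w}-\ip{x-u}{Q(y-w)}+\ip{P(x-u)}{\xi}\\
&\ge\nu/L-4RL'\delta(\sqrt\nu+4R\delta)-20R^2\delta^2\\
&\ge\nu/(2L)-\big(8L(L')^2+16L'+20\big)R^2\delta^2 .
\end{align*}
Hence all hypotheses of Lemma~\ref{lemTrial} hold with a single constant $A$.

\emph{Step 4: counting.} By Lemmas~\ref{lemCost} and~\ref{lemTrial}, there is a
constant $C_4$ such that a call with $\delta=2^{-l}$ makes at most $C_4(1+l)$
evaluations. If $T_i(u)$ is a singleton, then $V=\{0\}$ and the call makes at most
$C_4$ evaluations. Let $l_\epsilon=\lceil\log_2(C_1/\epsilon)\rceil$, and let
$k_\epsilon$ be the first iteration with $\delta_k=2^{-l_\epsilon}$. By
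\eqref{track}, $\|p^k-p^*\|\le\epsilon$ for all $k\ge k_\epsilon$. At most
$C_2l_\epsilon$ iterations precede $k_\epsilon$. They use at most
$C_2C_4l_\epsilon^2$ evaluations of $T_i$, or $C_2C_4l_\epsilon$ in the singleton
case.
\end{proof}

\section{Regularity for Almost All Data}\label{secGeneric}

In this section all spaces are finite-dimensional, and ``null'' refers to Lebesgue
measure. We use three facts about a Lipschitz map
$\Psi:\mathbb R^d\to\mathbb R^d$ \cite{EG}. It is differentiable almost
everywhere, it maps null sets to null sets, and the image of the set where $D\Psi$
exists and is singular is null.

\begin{definition}\label{defCantor}
Let $T$ be maximal monotone with $\dom T=\mathbb R^d$, and let $J=\prox_T$. A
point $s$ is \emph{good} if $J$ is differentiable at $s$ and $J(s+v)=J(s)$ for all
sufficiently small $v\in\ker DJ(s)$. We call $T$ \emph{Cantor-free} if almost
every point is good. We call $T$ \emph{absolutely continuous} if it is
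single-valued and $I+T$ maps null sets to null sets.
\end{definition}

The terminology comes from the case $d=1$, where the condition allows jumps but
excludes a component like the Cantor function.

\begin{lemma}\label{lemClass}
A maximal monotone operator with domain $\mathbb R^d$ is Cantor-free if it is
absolutely continuous, and in particular if it is locally Lipschitz. It is also
Cantor-free if its graph is semialgebraic or, more generally, definable in an
o-minimal structure on the real field.
\end{lemma}
\begin{proof}
Let $Z$ be the set where $DJ$ exists and is singular. Then $J(Z)$ is null and
$Z\subseteq(I+T)(J(Z))$. If $T$ is absolutely continuous, $Z$ is therefore null.
Every point of differentiability outside $Z$ is good.

If $T$ is definable, so is $J$. By cell decomposition \cite{vdD}, $J$ is $C^1$
with locally constant rank on an open set whose complement is null. Let $s$ lie in
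this open set, and put $u=J(s)$ and $V=\ker DJ(s)$. By the constant rank theorem,
the fiber $J^{-1}(u)$ is a $C^1$ manifold near $s$, with tangent space $V$ at $s$.
This fiber is the convex set $u+T(u)$, so it is contained in $s+V$. Having the
same dimension as $V$, it contains a neighborhood of $s$ in $s+V$. Thus $s$ is
good.
\end{proof}

\begin{lemma}\label{lemGood}
In the setting of Definition~\ref{defCantor}, if $s$ is good, then $(Js,s-Js)$ is
$L$-regular for some $L$.
\end{lemma}
\begin{proof}
After translating the graph we may assume that $s=Js=0$. Let $W=DJ(0)$ and
$V=\ker W$. Since $0$ is good, there is a $\mu>0$ such that $v\in T(0)$ for all
$v\in V$ with $\|v\|\le\mu$. This is (R1).

Firm nonexpansiveness gives $\ip{Wa}{a}\ge\|Wa\|^2$ for all $a$. Hence
$\ker W^*\subseteq\ker W$. The two kernels have equal dimension, so
$\ran W=V^\perp$. By differentiability there are $c,\tau_0>0$ with the following
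property. Each unit vector $q\in V^\perp$ can be written as $q=Wa$ with
$\|a\|\le c$, and for $0<\tau\le\tau_0$ the proximal pair $(x',y')$ of $\tau a$
satisfies
\[
\|x'-\tau q\|\le\tau/2,\qquad\|x'\|\le c\tau,\qquad\|y'\|\le c\tau .
\]
As in \eqref{sharp}, $\mu\|Px'\|\le\ip{x'}{y'}\le c^2\tau^2$.

Let $M$ bound $T$ on the unit ball. Take $y\in T(x)$ with $Qy\ne0$, where $x$ is
so small that $\|x\|\le1$ and $\tau_x:=4(\|Px\|+\|x\|^2)^{1/2}<\tau_0$. Choose
$q=Qy/\|Qy\|$ and $\tau\in(\tau_x,\tau_0]$. Then
\[
\ip{x'}{y}\ge\tfrac12\tau\|Qy\|-Mc^2\tau^2/\mu .
\]
On the other hand, $\|x\|\le\tau/4$ and $\|Px\|\le\tau^2/16$, so monotonicity
gives
\[
\ip{x'}{y}\le\ip xy-\ip x{y'}+\ip{x'}{y'}
\le\tfrac1{16}M\tau^2+\tfrac14\tau\|Qy\|+\tfrac14c\tau^2+c^2\tau^2 .
\]
Together these inequalities bound $\|Qy\|$ by a constant times $\tau$. Letting
$\tau\downarrow\tau_x$ proves (R2) for $L$ sufficiently large.
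\end{proof}

We now consider the family of problems
\begin{equation}\label{pert}
b\in\sum_{i=1}^{n-1}G_i^*T_i(G_iz-a_i)+T_n(z),
\end{equation}
with data $(a,b)\in\calH_1\times\cdots\times\calH_{n-1}\times\calH_0$. Each is an
instance of \eqref{prob}, with the operators $T_i(\cdot-a_i)$ for $i<n$ and
$T_n(\cdot)-b$. Below, $\calS$ and $r$ refer to that instance.

\begin{theorem}\label{thmGeneric}
Suppose that all $\calH_i$ are finite-dimensional, all $T_i$ are maximal monotone,
and each $T_i$ with $i\in\IF$ has full domain and is Cantor-free. There is a null
set of data outside which the following holds. If \eqref{pert} has a solution,
then $\calS$ is a single point $p^*$, and Assumptions~\ref{assBasic}
and~\ref{assReg} hold for every $p^1$.

Consequently Algorithm~\ref{algOuter} reaches distance $\epsilon$ from $p^*$ in
$O(\log(1/\epsilon))$ iterations. It uses $O(\log^2(1/\epsilon))$ evaluations of
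each forward operator, and $O(\log(1/\epsilon))$ evaluations of each continuous
one. The constants depend on the problem, including its data, and on $p^1$.
\end{theorem}
\begin{proof}
Let $J_i=\prox_{T_i}$. Define a Lipschitz map of
$\calH_1\times\cdots\times\calH_n$ into itself by
\[
\Psi(s)=\Big((G_iJ_ns_n-J_is_i)_{i<n},\ \sum_{i=1}^nG_i^*(s_i-J_is_i)\Big).
\]
Let $Z_1$ be the null set of those $s$ for which some $J_i$ is not differentiable
at $s_i$, or some $s_i$ with $i\in\IF$ is not good. Let $Z_2$ be the set where
$D\Psi$ exists and is singular. Then $\Psi(Z_1\cup Z_2)$ is null. Fix data $(a,b)$
outside it for which \eqref{pert} has a solution. Assumption~\ref{assBasic} then
holds. Let $p^*\in\calS$.

For $p\in\bH$, define $s(p)$ by $s_i=G_iz-a_i+w_i$ for $i<n$ and $s_n=z+w_n+b$.
Put $\xi_i=G_iz-a_i-J_is_i$, with $a_n=0$. Then $r(p)^2=\sum_i\|\xi_i\|^2$, and
substitution using \eqref{orth} gives
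\[
\Psi(s(p))-(a,b)=\Big((\xi_i-G_i\xi_n)_{i<n},\ \sum_{i=1}^nG_i^*\xi_i\Big).
\]
This vector has norm at most $\sqrt2\,\Gamma r(p)$. In particular $s^*=s(p^*)$
satisfies $\Psi(s^*)=(a,b)$, so $s^*\notin Z_1\cup Z_2$. Lemma~\ref{lemGood} now
gives part 2 of Assumption~\ref{assReg}, since regularity is unaffected by
translating the graph.

The derivative $D\Psi(s^*)$ exists and is invertible. Hence
$\|s-s^*\|\le c\|\Psi(s)-\Psi(s^*)\|$ for some $c$ and all $s$ near $s^*$.
Applying \eqref{orth} to $p-p^*$ shows that $\|p-p^*\|\le\|s(p)-s^*\|$. Therefore
\[
\|p-p^*\|\le\sqrt2\,c\,\Gamma\,r(p)\qquad\text{for all $p$ near $p^*$.}
\]
Thus $p^*$ is isolated in the convex set $\calS$, and $\calS=\{p^*\}$. The
function $r$ is continuous and positive away from $p^*$. By compactness, the error
bound extends with a larger constant to any ball about $p^*$. This is part 1 of
Assumption~\ref{assReg}, and Theorem~\ref{thmRate} gives the remaining claims.
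\end{proof}

Generic data do not move the solution away from the discontinuities. For
$n=1$ and $T_1=I+\partial\|\cdot\|_1$, for instance, the solution is a point of
discontinuity whenever some $|b_j|<1$.

\section{Optimality of the Rate}\label{secLower}

We take $n=1$ and $T_1=\partial f$. A \emph{deterministic method} produces an
estimate $z_0$, a query $x_1$, an estimate $z_1$, a query $x_2$, and so on, each an
arbitrary function of the answers received so far. The answer to a query $x$
consists of $f(x)$ and the value at $x$ of a fixed selection of $\partial f$.

The hard function below is a chain whose $j$th link determines a component of the
solution of size $4^{-j}$. A nonsmooth penalty lengthens that link to $j$
coordinates without affecting the regularity constants.

\begin{theorem}\label{thmLower}
For every deterministic method on $\ell^2$ there are a continuous $1$-strongly
convex function $f:\ell^2\to\mathbb R$, with minimizer $z^*$, and a selection of
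$\partial f$ such that:
\begin{enumerate}
\item $\|z^*\|\le1$, and $\|y\|\le\|x\|+14$ whenever $y\in\partial f(x)$;
\item Assumptions~\ref{assBasic} and~\ref{assReg} hold for every starting point,
with $\kappa=2$ and $L=26$;
\item $\|z_N-z^*\|\ge4^{-1-\sqrt{2N}}$ for every $N\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: the chain.} Index the coordinates of $\ell^2$ by the pairs $(j,l)$
with $1\le l\le j$, in lexicographic order. Those with first index $j$ form
\emph{block} $j$. Define
\[
(Bx)_{j,l}=x_{j,l}-\tfrac12x_{j,l+1}\qquad(1\le l<j).
\]
The adjoint $B^*$ is an isometry minus half of another isometry, so
$\frac12\|v\|\le\|B^*v\|\le\frac32\|v\|$. In particular $V_0=\ran B^*$ is closed
and equals $(\ker B)^\perp$. The kernel of $B$ is the closed span of the vectors
$q^j$, where $q^j$ is supported on block $j$ and has entries $q^j_{j,l}=2^{l-j}$.
Put
\[
\sigma_j=\|q^j\|^2\in[1,\tfrac43],\qquad
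\theta_j=\frac{4^j}3\sum_{i\ge j}\sigma_i4^{-i}\in(0,\tfrac{16}{27}].
\]
Let $H_j:\mathbb R\to\mathbb R$ be the convex function with $H_j(0)=0$ whose
derivative is the projection onto $[-4^{1-j},4^{1-j}]$. With the convention that
$x_{0,0}$ denotes the constant $1$, define
\[
\psi(x)=\sum_{j\ge1}\theta_jH_j\big(2^{j-1}x_{j,1}-x_{j-1,j-1}\big),\qquad
F(x)=8\|Bx\|+\psi(x).
\]
The gradient of the $j$th term of $\psi$ has norm at most
$\frac{16}{27}4^{1-j}(2^{j-1}+1)$, and these bounds sum to less than $2$. Since
$\psi(0)$ is finite, $\psi$ is finite, convex, $C^1$ and $2$-Lipschitz. Thus $F$
is $14$-Lipschitz.

Select the subgradient $F'(x)=\nabla\psi(x)+8B^*Bx/\|Bx\|$, omitting the second
term if $Bx=0$. Each row of $B$ and each term of $\psi$ with $j\ge2$ involves only
two consecutive coordinates, and contributes nothing to $F'(x)$ when both vanish.
The first term of $\psi$ involves only the first coordinate. Hence, for every
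$N\ge0$,
\begin{equation}\label{chain}
\begin{gathered}
\text{if $x$ is supported on the first $N$ coordinates,}\\
\text{then $F'(x)$ is supported on the first $N+1$.}
\end{gathered}
\end{equation}

\emph{Step 2: regularity.} Let $x^*=\sum_j4^{-j}q^j$, so that $\|x^*\|\le1$ and
$Bx^*=0$. At $x^*$ the argument of $H_j$ is $-3\cdot4^{-j}$, which lies in the
interval where $H_j'$ is the identity. Therefore
\[
\ip{x^*+\nabla\psi(x^*)}{q^j}
=\sigma_j4^{-j}-3\theta_j4^{-j}+3\theta_{j+1}4^{-j-1}=0\qquad(j\ge1).
\]
So $x^*+\nabla\psi(x^*)$ lies in $V_0$, and its norm is at most $3$. The
subdifferential of $8\|B\cdot\|$ at $x^*$ contains the ball of radius $4$ in
$V_0$. It follows that $x^*+\partial F(x^*)$ contains the unit ball of $V_0$.

For a linear isometry $U$ of $\ell^2$ into itself, to be chosen below, let
\[
f(x)=\tfrac12\|x\|^2+F(U^*x),
\]
with the selection $x\mapsto x+UF'(U^*x)$. At $z^*=Ux^*$, the set $\partial f(z^*)$
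contains the unit ball of $V=UV_0$. Thus $z^*$ is the minimizer and claim 1 holds.

Let $d\in V^\perp$. Then $U^*d\in\ker B$, so $U^*d=\sum_j\xi_jq^j$ with
$\sum_j\xi_j^2\le\|d\|^2$. Each $H_j'$ is $1$-Lipschitz, so with $\xi_0=0$,
\[
f(z^*+d)-f(z^*)\le\tfrac12\|d\|^2+\tfrac12\sum_{j\ge1}\theta_j(\xi_j-\xi_{j-1})^2
\le2\|d\|^2 .
\]
Lemma~\ref{lemConvex} applies with $\mu=1$, $\ell=2$ and $M=18$, and gives $L=26$.
Strong convexity makes $\prox_{\partial f}$ a contraction with constant $1/2$, so
$\|z-z^*\|\le2r(z)$ for all $z$. This proves claim 2 for every choice of $U$.

\emph{Step 3: choosing the isometry.} We choose the images $u_1,u_2,\ldots$ of the
coordinate vectors while the method runs. When it submits $x_N$, let $u_N$ be a
unit vector orthogonal to
\[
u_1,\ldots,u_{N-1},\qquad x_1,\ldots,x_N,\qquad z_0,\ldots,z_{N-1}.
\]
All later $u_i$ will also be orthogonal to $x_N$. Hence $U^*x_N$ is already
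determined and is supported on the first $N-1$ coordinates. By \eqref{chain}, both
$f(x_N)$ and $x_N+UF'(U^*x_N)$ are determined by $x_N$ and $u_1,\ldots,u_N$. We
return them as the answer. This recursion defines one isometry $U$ that is
consistent with all the answers.

Fix $N$ and let $j=\lfloor\sqrt{2N}\rfloor+1$. The coordinate $(j,j)$ has position
$i=j(j+1)/2>N$. Therefore $\ip{u_i}{z_N}=0$, while
$\ip{u_i}{z^*}=x^*_{j,j}=4^{-j}$. Hence
$\|z_N-z^*\|\ge4^{-j}\ge4^{-1-\sqrt{2N}}$.
\end{proof}

For a prescribed $N\ge1$, one may keep only the first $\lfloor\sqrt{2N}\rfloor+1$
blocks and truncate the sums defining the $\theta_j$ accordingly. The same proof
then gives a semialgebraic instance in dimension $O(N)$, with the same constants
and the same bound for that $N$. Theorems~\ref{thmRate} and~\ref{thmLower}
therefore show that, for regular problems with sufficiently large fixed constants,
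the deterministic dimension-independent number of forward evaluations is
$\Theta(\log^2(1/\epsilon))$. The lower bound concerns the class in
Assumption~\ref{assReg}. We do not claim it for the convex functions satisfying
the stronger conditions of \cite{DJ}, or for randomized methods.

\end{document}
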